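# Robust versions of linear and Gaussian procedures for bounded regression functions: the sharp cost of arbitrary i.i.d. errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust kernel estimators of derivatives apply signed weights to bounded scores, and they rely on smoothness to remove the bias that this creates. We determine the cost of robustness without smoothness. The regression function has a known bound. The errors are i.i.d. with a known bound on the upper quartile of their absolute value, and need not have moments, a density or a centre of symmetry.

When the error law is unknown, every linear contrast can be estimated at the price of multiplying the noise level by $O(\log n/\log\log n)$. A single set of pseudo-observations serves all contrasts at a price $O(\log n)$, and transfers high-probability results for independent sub-Gaussian errors to the centred regression function. When the error law is known, or its characteristic function can be estimated at the root-$n$ rate near the origin, the data can be converted into Gaussian regression data with vanishing total variation error at a price $O((\log n)^{3/2}/\log\log n)$. All three orders are optimal in the worst case, already among symmetrically contaminated normal laws.

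*AMS Subject Classification:* Primary 62G35, Secondary 62B15, 62C20, 62G08.

*Key words and phrases:* Derivative estimation, Heavy tails, Le Cam deficiency, Linear functionals, Pseudo-observations.

## 1 Introduction

The classical estimators of the derivatives of a regression function are linear in the responses (Gasser and Müller, 1984). They have the form $\sum_i w_iy_i$, with weights that add up to zero. Under Gaussian errors little is lost by this restriction, since affine estimators of a linear functional are nearly minimax over convex classes (Donoho, 1994). Under heavy-tailed errors they can be inconsistent.

Härdle and Gasser (1985) kept the weights and replaced the responses by bounded scores of the residuals. Boente and Rodriguez (2006) observed that the nonlinearity of the score biases this estimator for derivatives of order greater than two. They removed the bias by means of estimates of the lower derivatives, and obtained the efficiency of a location $M$-estimator. Their correction is a finite Taylor expansion, which works because the regression function is smooth and varies little over the window.

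This raises a general question: **does every linear estimator have a robust version of comparable accuracy, and what about every procedure designed for Gaussian errors?**

The available answers use additional structure. Local $M$-estimators and their refinements use smoothness (Tsybakov, 1986; Chichignoud and Lederer, 2014; Young, Shah and Samworth, 2026). So do the pseudo-data of Cox (1983) and Oh, Nychka and Lee (2007), and the Gaussian approximations of Grama and Nussbaum (2002), Brown, Cai and Zhou (2008) and Cai and Zhou (2009). Orthogonal scores of a fixed order need a pilot estimator with a polynomial rate (Mackey, Syrgkanis and Zadik, 2018; Bonhomme, Jochmans and Weidner, 2024). The recent minimax results of Li and Neykov (2026) and Tajdini et al. (2026) are obtained under moment conditions.

Two works on known error laws are closer to our setting. Polyanskiy and Wu (2019) relate the risk of estimating an average of many parameters to a $\chi^2$ modulus of continuity. Lou, Bresler and Pananjady (2024) convert Laplace, Erlang and uniform location models into other models, including the Gaussian one.

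We answer the question for bounded regression functions and arbitrary i.i.d. errors. The units are chosen so that $|\varphi|\le1$ and $P(|u_1|\le1)\ge3/4$. The table gives the smallest noise level that can be guaranteed, up to constant factors.

| Task | Error law | Optimal order | Theorems |
|---|---|---|---|
| Estimate a given contrast | unknown | $\log n/\log\log n$ | 3.1, 3.2 |
| Produce one data set that serves all contrasts | unknown | $\log n$ | 4.1, 4.2 |
| Simulate Gaussian regression data | known, or characteristic function estimable at rate $n^{-1/2}$ | $(\log n)^{3/2}/\log\log n$ | 4.3, 4.4 |

Thus heavy tails cost only logarithmic factors, whatever the design and the structure of the regression function. These factors cannot be removed even within a small symmetric contamination neighbourhood of the normal law, where the minimax variance for location is finite (Huber, 1964). The least favourable laws depend on $n$. For the first task we also find the sharp dependence on the amplitude of the regression function, which explains why no loss of rate occurs in the smooth case.

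Several of our tools are borrowed. The criterion in Section 2.1 is a form of the cross-relation used in blind channel identification (Xu et al., 1995). The idea of repairing a signed transition kernel is taken from Lou, Bresler and Pananjady (2024). The lower bounds use priors with prescribed moments, in the tradition of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Here the moments are chosen so that a measure on a short interval imitates a long translation, as in the theory of superoscillations (Ferreira and Kempf, 2006).

Section 2 defines the three procedures. Section 3 treats a single contrast and Section 4 the two reductions. Section 5 contains some comments, and the Appendix contains the proofs.

## 2 Robust versions of linear and Gaussian procedures

We observe

$$y_i=\varphi(t_i)+u_i,\qquad 1\le i\le n, \tag{1}$$

where $n\ge2$ and the $t_i$ are fixed points of an arbitrary set. Put $\varphi_i=\varphi(t_i)$, $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_n)$ and $\bar\varphi=n^{-1}\sum_i\varphi_i$.

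A *contrast* is a vector $w\ne0$ with $\sum_iw_i=0$. Its target is

$$\theta_w=\sum_{i=1}^n w_i\varphi_i .$$

For the Gasser–Müller weights of order $\nu\ge1$ at an interior point, $\theta_w$ is the $\nu$-th derivative of the smoothed noiseless curve. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the total variation norm of a signed measure. The effective number of observations is measured by

$$N_1=\frac{\|w\|_1^2}{\|w\|^2},\qquad N_\infty=\frac{\|w\|^2}{\|w\|_\infty^2},\qquad 1\le N_\infty\le N_1\le n .$$

For $M>0$ and $N\ge1$, let $B=B(M,N)$ be the solution in $[M,\infty)$ of

$$(B/M)^B=N. \tag{2}$$

It increases with $N$, and

$$B(M,N)\asymp M+\frac{\log N}{\log(e+M^{-1}\log N)} .$$

In particular, $B(1,n)\sim\log n/\log\log n$.

The characteristic function of a law $G$ is denoted by $c_G$. The projection of $\mathbb C$ onto the half-plane $\{\operatorname{Re}z\ge1/8\}$ is denoted by $\Pi$. For odd $k$ we use the nodes and weights

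$$\omega_l=\cos\frac{l\pi}{k},\qquad \gamma_l=\frac{(-1)^{l+(k-1)/2}\,d_l}{k\,\omega_l^2},\qquad 0\le l\le k, \tag{3}$$

where $d_0=d_k=1/2$ and $d_l=1$ otherwise. They form a rule for numerical differentiation at the origin (Lemma P.1).

### 2.1 A given contrast

Suppose that the $\varphi_i$ with $w_i\neq0$ lie in an interval of length $2M$. Use (3) with $k=k_1$, the smallest odd integer not less than $6B(M,N_1)$. Let $w_i^\pm$ be the positive and negative parts of $w_i$, and put

$$Z_\pm(\omega)=\sum_i w_i^\pm e^{\mathrm i\omega y_i}.$$

Let $(\widehat H_+,\widehat H_-)$ be a measurable choice of minimizer, over pairs of probability measures on $[-M,M]$, of

$$D(H_+,H_-)=\sum_{l=0}^{k_1}|\gamma_l|\,\big|Z_+(\omega_l)c_{H_-}(\omega_l)-Z_-(\omega_l)c_{H_+}(\omega_l)\big| .$$

This criterion is convex and continuous on a weakly compact set. The estimator is

$$\widehat\theta_w=\frac{\|w\|_1}{2}\left(\int x\,d\widehat H_+(x)-\int x\,d\widehat H_-(x)\right). \tag{4}$$

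The error law contributes a common factor to $EZ_+$ and $EZ_-$, so it does not have to be estimated.

### 2.2 Pseudo-observations

Use (3) with $k=k_2$, the smallest odd integer not less than $\log_2n$. With $Z_n(\omega)=n^{-1}\sum_ie^{\mathrm i\omega y_i}$, define

$$\widetilde y_i=10\sum_{l=0}^{k_2}\gamma_l\,\operatorname{Im}\frac{e^{\mathrm i\omega_ly_i/10}}{\Pi(Z_n(\omega_l/10))}. \tag{5}$$

These values require $O(n\log n)$ operations. They involve neither the design nor the weights to be applied later.

### 2.3 Gaussian observations

Let $k_3$ be the smallest integer with $k_3!\ge n^2$, and put

$$V=1+2\sqrt{\log n},\qquad \sigma_n=100\,k_3V\asymp\frac{(\log n)^{3/2}}{\log\log n}.$$

Lemma P.1 provides finitely supported signed measures $\Gamma_1,\dots,\Gamma_{k_3}$ on $[-1,1]$ such that $\|\Gamma_j\|\le k_3^{\,j}$ and $\int p\,d\Gamma_j=p^{(j)}(0)$ for all polynomials $p$ of degree at most $k_3$.

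Let $g$ be the standard normal density, and define the Hermite polynomials by $e^{rv-r^2/2}=\sum_j\mathrm{He}_j(v)r^j/j!$. Given an estimate $\widehat c$ of the characteristic function of the errors, set

$$\widehat\psi_j(x)=\operatorname{Re}\left\{(-\mathrm i)^j\int\frac{e^{\mathrm i\omega x}}{\Pi(\widehat c(\omega))}\,d\Gamma_j(\omega)\right\},\qquad
\widehat L(v,x)=\mathbf 1_{\{|v|\le V\}}\sum_{j=1}^{k_3}\frac{\mathrm{He}_j(v)\,\widehat\psi_j(x)}{j!\,\sigma_n^j}.$$

Given the data, draw $v_1,\dots,v_n$ independently, with $v_i$ having density

$$g(v)\left\{1+\widehat L(v,y_i)-\int\widehat L(v',y_i)g(v')\,dv'\right\}, \tag{6}$$

and put $z_i=\sigma_nv_i$. We show in the Appendix that the expression in braces always lies in $[1/2,3/2]$. Hence (6) is a density, and it can be sampled by rejection.

## 3 Risk bounds for a given contrast

Let $\mathcal F$ be the set of all laws $F$ with $F([-1,1])\ge3/4$. Every law belongs to $\mathcal F$ after a change of scale. We use the following assumptions.

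**C.1.** The errors are i.i.d. with a law $F\in\mathcal F$.

**C.2.** The vector $w$ is a contrast, and $\{\varphi_i:w_i\ne0\}$ lies in an interval of length $2M$. The number $M$ is known, but the position of the interval need not be.

**Theorem 3.1.** *Under **C.1** and **C.2**, the estimator (4) satisfies*

$$\{E(\widehat\theta_w-\theta_w)^2\}^{1/2}\le24\,k_1\|w\|,\qquad\text{where } k_1\le 6B(M,N_1)+2 .$$

*Moreover, for every $x>0$,*

$$P\left(|\widehat\theta_w-\theta_w|>(24+23\sqrt x)\,k_1\|w\|\right)\le e^{-x}.$$

All our lower bounds hold in the smaller class

$$\mathcal F_\varepsilon=\{(1-\varepsilon)N(0,1/4)+\varepsilon H:\ H\text{ symmetric about }0\}\subset\mathcal F,$$

where $0<\varepsilon\le1/5$ is fixed and may be arbitrarily small.

**Theorem 3.2.** *There are constants $c>0$ and $N_0$, depending only on $\varepsilon$, with the following property. If $N_\infty\ge N_0$ and $M\ge N_\infty^{-1/2}$, there is a law $F\in\mathcal F_\varepsilon$ under which every estimator $\widehat\theta$, even one that uses $F$, satisfies*

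$$\sup_{\boldsymbol\varphi\in[-M,M]^n}P\left(|\widehat\theta-\theta_w|\ge c\,\{1+B(M,N_\infty)\}\|w\|\right)\ge\frac14 .$$

**Remark 3.1.** For kernel derivative weights with bandwidth $h$ on a regular design, with $nh\to\infty$, we have $N_1\asymp N_\infty\asymp nh$ and $\|w\|^2\asymp(nh^{2\nu+1})^{-1}$. In the range of Theorem 3.2, the minimax error for the smoothed derivative is therefore of exact order

$$\frac{1+B(M,nh)}{\sqrt{nh^{2\nu+1}}}.$$

If $\varphi$ has a known Lipschitz bound and $h=n^{-a}$ with $0<a<1$, then $M=O(h)$ and $B$ is bounded. This gives the stochastic rate of Boente and Rodriguez (2006) without symmetry and without estimates of lower derivatives. If $M$ is a constant, the factor is of order $\log(nh)/\log\log(nh)$.

Theorem 3.1 carries the Gaussian theory of linear functionals over to arbitrary errors.

**Corollary 3.1.** *Let $\Phi$ be a convex, centrally symmetric class of functions which contains all constants and whose members have oscillation at most $2M$ on the design. Let $T$ be a linear functional on the span of $\Phi$ which vanishes on constants, such as $T(\varphi)=\varphi^{(\nu)}(t)$ with $\nu\ge1$. Put*

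$$\Omega=\sup\{|T(\varphi)|:\varphi\in\Phi,\ \|\boldsymbol\varphi\|\le1\}.$$

*Then*

$$\inf_{\widehat T}\ \sup_{F\in\mathcal F}\ \sup_{\varphi\in\Phi}\{E(\widehat T-T(\varphi))^2\}^{1/2}\le144\,\{1+B(M,n)\}\,\Omega .$$

*Under $N(0,1)$ errors, the minimax root mean squared error is at least $c\,\Omega$ for an absolute constant $c>0$.*

The order of the factor $1+B(M,n)$ cannot be improved when $M\ge n^{-1/2}$ and $n$ is large and even. To see this, take distinct design points, all functions of oscillation at most $2M$, and $T(\varphi)=\sum_i(-1)^i\varphi_i$. Then $\Omega\le\sqrt n$, and Theorem 3.2 applies with $N_\infty=n$.

## 4 Reduction to sub-Gaussian and Gaussian errors

In this section we use two further assumptions.

**N.1.** $|\varphi_i|\le1$ for $1\le i\le n$.

**N.2.** An estimate $\widehat c$ is available with $\sup_{|\omega|\le1}E|\widehat c(\omega)-c_F(\omega)|^2\le\eta^2$. It may depend on $y_1,\dots,y_n$.

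Together, **C.1** and **N.1** say that the unit of measurement bounds both the signal and the upper quartile of $|u_1|$. Only Theorem 4.3 needs **N.2**.

**Theorem 4.1.** *Assume **C.1** and **N.1**.*

*(a) The pseudo-observations (5) can be written as*

$$\widetilde y_i=\varphi_i-\bar\varphi+\xi_i+\rho_i .$$

*The $\xi_i$ are independent and centred, and each takes values in an interval of length $160k_2$. For every $x>0$,*

$$P\left(\max_i|\rho_i|>1000\,k_2(1+\sqrt x)/\sqrt n\right)\le e^{-x}.$$

*In particular, $E(\sum_iw_i\widetilde y_i-\theta_w)^2\le C(\log n)^2\|w\|^2$ for every contrast $w$, with an absolute constant $C$.*

*(b) Let $X_1,\dots,X_n$ be independent standard normal variables, independent of the data, and let $\sigma\ge3000k_2$. Put*

$$Y_i=\widetilde y_i+\sigma X_i,\qquad Y_i^*=\varphi_i-\bar\varphi+\xi_i+\sigma X_i .$$

*Then $\chi^2(\mathcal L(Y)\,\|\,\mathcal L(Y^*))\le(3000k_2/\sigma)^2$. Consequently, for every Borel set $E\subset\mathbb R^n$,*

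$$P(Y\in E)\le\{2P(Y^*\in E)\}^{1/2}.$$

**Remark 4.1.** The errors in $Y^*$ are independent, centred and sub-Gaussian with variance proxy $2\sigma^2$, although not identically distributed. Take any procedure for the centred signal that fails with probability at most $\alpha$ under all such errors. Applied to $Y$, it fails with probability at most $\sqrt{2\alpha}$ under every $F\in\mathcal F$. The procedure need not be linear or continuous. It may, for instance, choose a bandwidth from the data.

The next result shows that one data set for all contrasts is strictly more expensive than a separate estimator for each.

**Theorem 4.2.** *There are constants $c>0$ and $n_0$, depending only on $\varepsilon$, with the following property. Let $n\ge n_0$, and let $\Psi_1,\dots,\Psi_n$ be any statistics, possibly randomized, that do not depend on $F$. Then there are $F\in\mathcal F_\varepsilon$, $\boldsymbol\varphi\in[-1,1]^n$ and a contrast $w$ such that*

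$$E\Big(\sum_iw_i\Psi_i-\theta_w\Big)^2\ge c(\log n)^2\|w\|^2 .$$

At a somewhat larger noise level, the Gaussian experiment itself can be simulated. We write $d_{\rm TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

**Theorem 4.3.** *Under **C.1**, **N.1** and **N.2**, the vector $z$ of Section 2.3 satisfies*

$$d_{\rm TV}\big(\mathcal L(z),\,N(\boldsymbol\varphi,\sigma_n^2I_n)\big)\le\frac3n+\eta\sqrt{\frac n{\log n}} .$$

For known $F$ we may take $\eta=0$. Then, for any class of functions bounded by one and any loss with values in $[0,1]$, every risk function attainable under Gaussian errors of level $\sigma_n$ is attainable under $F$ to within $3/n$.

**Remark 4.2.** The bound tends to zero whenever $\eta=O(n^{-1/2})$. This holds if a sample of $n$ pure errors is available.

For unknown symmetric $F$ one can use differences, as in Delaigle, Hall and Meister (2008). Put $m=\lfloor n/2\rfloor$, $\Delta_i=\varphi_{2i}-\varphi_{2i-1}$ and

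$$Q(\omega)=\frac1m\sum_{i=1}^m\cos\{\omega(y_{2i}-y_{2i-1})\},\qquad \widehat c=\sqrt{\max(Q,0)} .$$

Then $EQ(\omega)=c_F(\omega)^2m^{-1}\sum_i\cos(\omega\Delta_i)$. By (P.1) below, $|\widehat c-c_F|\le8|Q-c_F^2|$ on $[-1,1]$. So **N.2** holds with

$$\eta=8m^{-1/2}+4m^{-1}\sum_i\Delta_i^2 .$$

This is $O(n^{-1/2})$ for any $\varphi$ if the design points come in duplicate pairs. It is also $O(n^{-1/2})$ on a regular design in $[0,1]$ if $\varphi$ is Hölder of order $1/4$.

**Theorem 4.4.** *There are a constant $c=c(\varepsilon)>0$ and laws $F_n\in\mathcal F_\varepsilon$ with the following property. If the errors have law $F_n$ and $\sigma\le c(\log n)^{3/2}/\log\log n$, then*

$$\inf_{z}\ \sup_{\boldsymbol\varphi\in[-1,1]^n}d_{\rm TV}\big(\mathcal L(z),\,N(\boldsymbol\varphi,\sigma^2I_n)\big)\longrightarrow1 .$$

*The infimum runs over all randomized functions $z$ of the whole sample, which may depend on $F_n$.*

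## 5 Concluding Remarks

For bounded signals and i.i.d. errors, the bias introduced by a bounded score can be removed without smoothness, at the logarithmic costs found above. Each of the three structural assumptions has a role.

*The amplitude must be bounded.* Since $B(M,N)\ge M$, Theorem 3.2 shows that the cost grows at least linearly in $M$.

*The errors must have a common law.* Independence and symmetry are not enough. Let $n$ be even, with $w_i=1$ on the first half of the sample and $w_i=-1$, $\varphi_i=u_i=0$ on the second half. On the first half draw the $\varphi_i$ as independent Bernoulli($p$) variables. Let $u_i=0$ with probability $\alpha_{\varphi_i}$, and let $u_i$ be uniform on $[-n^2,n^2]$ otherwise. The choices $(p,\alpha_0,\alpha_1)=(4/7,1,3/4)$ and $(3/7,3/4,1)$ give laws of the sample at distance $O(1/n)$. The corresponding values of $\theta_w$ differ by about $n/14=\sqrt n\,\|w\|/14$.

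*Gaussian simulation needs some information about $F$.* In the proof of Theorem 4.2, the zero signal and a signal with independent entries $\pm s_0$ produce identically distributed data under two laws in $\mathcal F_\varepsilon$. With Gaussian errors of level $\sigma=o(n^{1/4})$, the sum of squares separates these two signals. So no single transformation can have vanishing error over all $F\in\mathcal F_\varepsilon$ and all $\boldsymbol\varphi\in[-1,1]^n$ at such a level.

Our results concern orders of magnitude in the worst case, and the constants have not been optimized. For a particular error law or a smooth class the cost may be much smaller, as Remark 3.1 illustrates.

## P Appendix: Proofs

If $P(|U|\le b)\ge3/4$, then $\cos1>1/2$ gives

$$\operatorname{Re}Ee^{\mathrm i\omega U}\ge\tfrac38-\tfrac14=\tfrac18\qquad\text{for }|\omega|\le1/b. \tag{P.1}$$

Since $\Pi$ is a contraction, we also have

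$$\left|\frac1{\Pi(z')}-\frac1z\right|\le64|z'-z|\qquad\text{whenever }\operatorname{Re}z\ge1/8. \tag{P.2}$$

Comparing coefficients in the generating function of the Hermite polynomials gives

$$\sum_{j\ge0}|\mathrm{He}_j(v)|\frac{r^j}{j!}\le e^{r|v|+r^2/2},\qquad r\ge0. \tag{P.3}$$

We use three classical facts about real polynomials $p$ of degree at most $J$ (Rivlin, 1990, Chapter 2).

- **(F1)** If $|p|\le1$ on $[-1,1]$, then $|p^{(j)}(0)|\le J^j$. This follows from V. Markov's coefficient inequality.
- **(F2)** Under the same condition, $|p(x)|\le(2x)^J$ for $x\ge1$.
- **(F3)** A linear functional on these polynomials, of norm $b$ for the supremum norm on a compact interval, is integration against a finitely supported signed measure of norm $b$ on that interval.

We also use the inequality of McDiarmid (1989). If $\zeta$ is a function of independent variables that changes by at most $b_i$ when the $i$-th variable changes, then $P(\zeta>E\zeta+\{x\sum_ib_i^2/2\}^{1/2})\le e^{-x}$.

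**Lemma P.1.** *(a) For odd $k$, the rule (3) satisfies $\sum_l|\gamma_l|=k$, and $\sum_l\gamma_lp(\omega_l)=p'(0)$ for every polynomial $p$ of degree at most $k$.*

*(b) The measures $\Gamma_j$ of Section 2.3 exist.*

**Proof.** Let $T_k$ be the Chebyshev polynomial of degree $k$. The $\omega_l$ are the zeros of the even polynomial $W(x)=(1-x^2)T_k'(x)$, and $W(0)=(-1)^{(k-1)/2}k$. The differential equation of $T_k$ gives $W'=-xT_k'-k^2T_k$, so that $W'(\omega_l)=-(-1)^lk^2/d_l$.

The Lagrange polynomial $W(x)/\{W'(\omega_l)(x-\omega_l)\}$ therefore has derivative $-W(0)/\{W'(\omega_l)\omega_l^2\}=\gamma_l$ at zero. This proves the differentiation formula. Since $T_k(\omega_l)=(-1)^l$, the numbers $\gamma_lT_k(\omega_l)$ all have the same sign, and $\sum_l|\gamma_l|=|T_k'(0)|=k$.

Part (b) follows from (F1) and (F3). □

By linearity, both formulas also hold for polynomials with complex coefficients.

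The next lemma constructs the least favourable laws. They are very smooth, and yet a translation by a prescribed long distance changes them only by a bounded factor. Let $g_0$ be the density of $N(0,1/4)$.

**Lemma P.2.** *There are constants $A\ge1$ and $\kappa\ge1$, depending only on $\varepsilon$, such that for every $\tau>0$ there is a bounded, positive, even density $f_\tau$ with*

$$f_\tau\ge(1-\varepsilon/2)g_0,\qquad |f_\tau^{(j)}|\le A^jf_\tau\quad(j\ge1),\qquad f_\tau(\cdot\pm\tau)\le\kappa f_\tau. \tag{P.4}$$

*In particular, the law with density $f_\tau$ belongs to $\mathcal F_\varepsilon$, and the Taylor series of $f_\tau$ at any point converges to it everywhere.*

**Proof.** Put $\delta=\varepsilon/6$ and

$$q(x)=\frac{\cosh1-\cos x}{\pi\sinh1\,(1+x^2)} .$$

This is a probability density and an entire function of exponential type. The function $(1+x^2)q(x)$ is bounded away from zero and infinity.

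Let $g_R$ have Fourier transform $e^{-\omega^2/8}\chi(\omega/R)$, where $\chi$ is smooth, even, compactly supported and equal to one near zero. Then $\int g_R=1$, and $g_R\to g_0$ in the Schwartz space as $R\to\infty$. Fix $R$ such that $|g_R-g_0|\le\delta q/2$, and put

$$f=\frac{g_R+\delta q}{1+\delta}\ \ge\ \frac{g_0+\delta q/2}{1+\delta}.$$

The functions $f$, $xf$ and $(1+x^2)f$ are bounded on $\mathbb R$ and are entire of exponential type at most some $A_0\ge1$. By Bernstein's inequality (Boas, 1954, Chapter 11), their $j$-th derivatives are bounded by $CA_0^j$. The identity

$$(1+x^2)f^{(j)}=\{(1+x^2)f\}^{(j)}-2j(xf)^{(j-1)}+j(j-1)f^{(j-2)}$$

and the lower bound on $f$ give $|f^{(j)}|\le C'j^2A_0^jf\le A^jf$ for all $j\ge1$, with a suitable $A$.

Now define

$$f_\tau(x)=\frac{1-\delta}{1+\delta}\sum_{m\in\mathbb Z}\delta^{|m|}f(x-m\tau).$$

The derivative bounds pass to this mixture, and the translation bound holds with $\kappa=1/\delta$. The term $m=0$ gives $f_\tau\ge(1-\delta)(1+\delta)^{-2}g_0\ge(1-3\delta)g_0$. □

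**Lemma P.3.** *Suppose that $B=B(M,N)\ge120A\max(1,M)$. Put $\tau=B/(120A)$ and $J=\lceil4eA\tau\rceil$. There is a finitely supported signed measure $\mu$ on $[-M,M]$ whose moments $m_j=\int x^jd\mu$ satisfy*

$$m_j=\tau^j\quad(0\le j\le J),\qquad |m_j|\le(2\tau)^j\quad(j>J),$$

*and such that $\|\mu\|\le N^{1/10}$ and $|\mu*f_\tau|\le(\kappa+1)f_\tau$.*

**Proof.** We have $\tau\ge\max(1,M)$ and $J\le12A\tau=B/10$. Apply (F2) and (F3) to the functional $p\mapsto p(\tau)$. This gives a measure with the required first moments and, by (2),

$$\|\mu\|\le(2\tau/M)^J\le(B/M)^{B/10}=N^{1/10}.$$

For $j>J$ we get $|m_j|\le(2\tau/M)^JM^j\le(2\tau)^j$. A Taylor expansion and (P.4) now give

$$|\mu*f_\tau-f_\tau(\cdot-\tau)|\le2\sum_{j>J}\frac{(2A\tau)^j}{j!}\,f_\tau\le2\sum_{j>J}2^{-j}f_\tau\le f_\tau .$$

The translation bound in (P.4) completes the proof. □

**Proof of Theorem 3.1.** Write $k=k_1$, $B=B(M,N_1)$ and $S=\|w\|_1/2$. Adding a constant to all the $\varphi_i$ changes neither $D$ nor $\theta_w$. So we may assume that $|\varphi_i|\le M$ whenever $w_i\ne0$.

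The measures $G_\pm=S^{-1}\sum_iw_i^\pm\delta_{\varphi_i}$ are probabilities on $[-M,M]$, and $EZ_\pm=Sc_Fc_{G_\pm}$. Put

$$\zeta=\sum_l|\gamma_l|\big\{|Z_+-EZ_+|+|Z_--EZ_-|\big\}(\omega_l).$$

The expectations cancel in $D(G_+,G_-)$, so

$$D(\widehat H_+,\widehat H_-)\le D(G_+,G_-)\le\zeta .$$

Let $W=c_{G_+}c_{\widehat H_-}-c_{G_-}c_{\widehat H_+}$. Replacing $Z_\pm$ by their expectations in $D(\widehat H_+,\widehat H_-)$ changes it by at most $\zeta$. Since $|c_F|\ge1/8$ on $[-1,1]$, it follows that

$$S\sum_l|\gamma_l|\,|W(\omega_l)|\le16\zeta. \tag{P.5}$$

The function $W$ is the difference of the characteristic functions of two laws on $[-2M,2M]$. On $[-1,1]$ it therefore differs from its Taylor polynomial of degree $k$ by at most

$$\frac{2(2M)^{k+1}}{(k+1)!}\le2\left(\frac{2eM}{k+1}\right)^{k+1}\le2\left(\frac MB\right)^{B}=\frac2{N_1}.$$

Differentiating $W$ shows that $|\widehat\theta_w-\theta_w|=S|W'(0)|$. Lemma P.1 and (P.5) then give

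$$|\widehat\theta_w-\theta_w|\le16\zeta+\frac{2Sk}{N_1}\le16\zeta+k\|w\| .$$

By independence and Minkowski's inequality,

$$(E\zeta^2)^{1/2}\le k(\|w^+\|+\|w^-\|)\le\sqrt2\,k\|w\| .$$

This proves the first assertion. Changing $y_i$ changes $\zeta$ by at most $2k|w_i|$. Hence $\zeta\le\sqrt2\,k\|w\|(1+\sqrt x)$ with probability at least $1-e^{-x}$, which proves the second. □

**Proof of Theorem 3.2.** Normalize $\|w\|=1$, and write $N=N_\infty$ and $B=B(M,N)$. Thus $|w_i|\le N^{-1/2}$. We establish three lower bounds:

- (i) one of order $1$;
- (ii) one of order $M$;
- (iii) one of order $B$, when $B\ge120A\max(1,M)$.

The largest of those that apply is of order $1+B$. Below, $a\in(0,1/2]$ is a small constant depending only on $\varepsilon$.

For (i), use the error density $f_1$ and compare $\boldsymbol\varphi=0$ with $\boldsymbol\varphi=aw\in[-M,M]^n$. Since $|(\log f_1)'|\le A$, the $\chi^2$ divergence in coordinate $i$ is at most $(e^{Aa|w_i|}-1)^2\le4A^2a^2w_i^2$ when $Aa\le1$. The Kullback–Leibler divergence of the two samples is at most the sum of these quantities. By Pinsker's inequality, their total variation distance is at most $1/4$ for small $a$. The targets differ by $a$, which proves (i).

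For (ii), take $\tau=M$ and $\mu=\delta_M$. For (iii), take $\tau$ and $\mu$ from Lemma P.3. In both cases $\tau\ge M$, the measure $\mu$ has total mass $1$ and first moment $\tau$, and

$$\|\mu\|\le N^{1/10},\qquad |\mu*f_\tau-f_\tau|\le(\kappa+2)f_\tau .$$

Use the error density $f_\tau$. Let $\pi_i^+$ and $\pi_i^-$ be the positive and negative parts of the measure $aw_i\mu$, each completed to a probability by adding an atom at zero. Each of these parts has mass at most $aN^{-2/5}\le1/2$, and

$$\pi_i^+-\pi_i^-=aw_i(\mu-\delta_0).$$

Consider the two priors $\bigotimes_i\pi_i^\pm$ for $\boldsymbol\varphi$. Since $\pi_i^-*f_\tau\ge f_\tau/2$,

$$\chi^2(\pi_i^+*f_\tau\,\|\,\pi_i^-*f_\tau)\le2a^2(\kappa+2)^2w_i^2 .$$

The two marginal laws of the sample are thus within $a(\kappa+2)\le1/4$ in total variation.

The prior means of $\theta_w$ differ by $a\tau$. Hence, under at least one of the priors, $\widehat\theta$ is at distance at least $a\tau/2$ from the prior mean with probability at least $3/8$.

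Under either prior, the variance of $\theta_w$ is at most $aM^2N^{-2/5}\le a\tau^2N^{-2/5}$. For $N\ge N_0$, Chebyshev's inequality shows that $\theta_w$ is within $a\tau/4$ of its prior mean with probability at least $7/8$. Therefore $|\widehat\theta-\theta_w|\ge a\tau/4$ with probability at least $1/4$ under one of the priors. This proves (ii) and (iii). □

**Proof of Corollary 3.1.** For the upper bound we may assume $\Omega<\infty$. Let $p$ be the gauge of $\Phi$ on its span. Then $|T(\varphi)|\le\Omega\max\{p(\varphi),\|\boldsymbol\varphi\|\}$.

By the Hahn–Banach theorem, $T$ extends from the pairs $(\varphi,\boldsymbol\varphi)$ to a functional $(\varphi,v)\mapsto T_0(\varphi)+\sum_iw_iv_i$ on $\operatorname{span}\Phi\times\mathbb R^n$ that is bounded by $\Omega\max\{p(\varphi),\|v\|\}$. It follows that

$$\|w\|\le\Omega,\qquad |T(\varphi)-\theta_w|\le\Omega\quad(\varphi\in\Phi).$$

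Applying the second inequality to large constants shows that $\sum_iw_i=0$. The upper bound now follows from Theorem 3.1 and $N_1\le n$. If $w=0$, use the estimator zero.

The Gaussian lower bound is the two-point bound for $\pm\varphi$ with $\|\boldsymbol\varphi\|\le1$. □

**Proof of Theorem 4.1.** (a) Write $k=k_2$ and $C(\omega)=EZ_n(\omega)$. Since $P(|y_i|\le2)\ge3/4$, (P.1) gives $\operatorname{Re}C(\omega)\ge1/8$ for $|\omega|\le1/2$.

Let $y_i^\circ$ be defined by (5) with $C$ in place of $Z_n$. It is a function of $y_i$ alone, and $|y_i^\circ|\le80k$. Put $\xi_i=y_i^\circ-Ey_i^\circ$. The factor $c_F$ cancels in the expectation, so that

$$Ey_i^\circ=10\operatorname{Im}\sum_l\gamma_l\,h_i(\omega_l),\qquad h_i(\omega)=\Big\{\frac1n\sum_je^{\mathrm i\omega(\varphi_j-\varphi_i)/10}\Big\}^{-1}.$$

For complex $|\omega|\le2$, the expression in braces is within $e^{2/5}-1<1/2$ of one. Thus $h_i$ is analytic and bounded by $2$ on that disc. By Cauchy's estimates, it differs on $[-1,1]$ from its Taylor polynomial of degree $k$ by at most $2^{1-k}\le2/n$. Since $h_i'(0)=\mathrm i(\varphi_i-\bar\varphi)/10$, Lemma P.1 yields

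$$|Ey_i^\circ-(\varphi_i-\bar\varphi)|\le20k/n .$$

By (P.2), $|\widetilde y_i-y_i^\circ|\le640\zeta$ for all $i$, where

$$\zeta=\sum_l|\gamma_l|\,|Z_n-C|(\omega_l/10).$$

We have $E\zeta\le k/\sqrt n$, and changing one observation changes $\zeta$ by at most $2k/n$. Hence $\zeta\le k(1+\sqrt{2x})/\sqrt n$ with probability at least $1-e^{-x}$. This gives the bound on $\max_i|\rho_i|$. The bound for contrasts follows from the independence of the $\xi_i$ and from $|\sum_iw_i\rho_i|\le\|w\|\|\rho\|$.

(b) Given the data, $Y$ and $Y^*$ are Gaussian with covariance $\sigma^2I_n$, and their means differ by $\rho$. Comparing the joint laws of $(y,Y)$ and $(y,Y^*)$ and then discarding $y$, we get

$$1+\chi^2(\mathcal L(Y)\,\|\,\mathcal L(Y^*))\le E\exp(\|\rho\|^2/\sigma^2).$$

Put $b=2\cdot10^6k^2/\sigma^2\le1/4$. By part (a), $\|\rho\|^2/\sigma^2$ is stochastically smaller than $b(1+\mathcal E)$, where $\mathcal E$ is standard exponential. The last expectation is therefore at most $e^b/(1-b)\le1+4b$, and $4b\le(3000k/\sigma)^2$. The final assertion follows from the Cauchy–Schwarz inequality. □

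**Proof of Theorem 4.2.** Let $R^2$ be the supremum of $E(\sum_iw_i\Psi_i-\theta_w)^2/\|w\|^2$ over the admissible $F$, $\boldsymbol\varphi$ and $w$. We may assume that it is finite. Put

$$s_0=\frac{\varepsilon}{4A},\qquad J=\Big\lfloor\frac{\log n}8\Big\rfloor,\qquad\tau=\frac{s_0J}2,\qquad p=f_\tau,$$

where $n$ is large enough that $J\ge1$. Note that $As_0\le1/20$.

Write $1/\cosh z=\sum_ja_jz^j$ and $\tanh z=\sum_jb_jz^j$. All these coefficients are bounded by one in absolute value. For odd $j$,

$$|b_j|=2(2/\pi)^{j+1}\sum_{m\ge0}(2m+1)^{-j-1}\ge2^{-j}.$$

*Step 1: many models give the same law of the data.* For $|s|\le s_0$ define

$$p_s=\sum_ja_js^jp^{(j)} .$$

This function is even and integrates to one. By (P.4), $|p_s-p|\le2(As_0)^2p\le\varepsilon p/2$. Hence $p_s\ge(1-\varepsilon)g_0$, and $p_s$ is the density of a law in $\mathcal F_\varepsilon$. Multiplying absolutely convergent series, we find

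$$\frac{p_s(\cdot-s)+p_s(\cdot+s)}2=p,\qquad \frac{p_s(\cdot-s)-p_s(\cdot+s)}2=-\sum_{j\text{ odd}}b_js^jp^{(j)}=:h_s\,p .$$

Let $e_1,\dots,e_n$ be independent symmetric signs. Take $\varphi_i=se_i$ and errors with density $p_s$. For every $s$, the $y_i$ are then i.i.d. with density $p$, and $E(e_i\mid y)=h_s(y_i)$.

*Step 2: constraints on $\Psi$.* Put $U_i=\Psi_i-n^{-1}\sum_j\Psi_j$. The law of $(y,U)$ does not depend on $s$. Each $U_i$ is a contrast of $\Psi$ with weights of norm at most one, so the case $s=0$ gives $EU_i^2\le R^2$.

Next condition on the signs and use the weights $w_i=e_i-\bar e$. They satisfy $\|w\|^2\le n$, $\sum_iw_i\Psi_i=\sum_ie_iU_i$ and $E\theta_w=s(n-1)$. Averaging over the signs gives

$$\Big|\frac1n\sum_iE\{U_ih_s(y_i)\}-\Big(1-\frac1n\Big)s\Big|\le\frac R{\sqrt n},\qquad|s|\le s_0. \tag{P.6}$$

*Step 3: combining the constraints.* By (F1) and (F3), there is a finitely supported signed measure $\lambda$ on $[-s_0,s_0]$ with

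$$\int s^jd\lambda=\frac{\tau^j}{j!\,b_j}\quad(j\le J,\ j\text{ odd}),\qquad
\|\lambda\|\le\sum_j\frac{(J/s_0)^j}{j!}\,\frac{(2\tau)^j}{j!}\le e^{2J}\le n^{1/4}.$$

In particular $\int s\,d\lambda=\tau$.

Let $h=\int h_s\,d\lambda(s)$. Up to order $J$, the series for $hp$ agrees with the Taylor series of $\{p(\cdot-\tau)-p(\cdot+\tau)\}/2$. By (P.4),

$$|h|\le\kappa+e^{2J}\sum_{j>J}(As_0)^j+\sum_{j>J}\frac{(A\tau)^j}{j!}\le\kappa+2 .$$

Integrating (P.6) with respect to $\lambda$, we obtain

$$\tau/2\le(\kappa+2)R+Rn^{-1/4}.$$

Since $\tau\asymp\log n$, the theorem follows. □

**Proof of Theorem 4.3.** Write $k=k_3$, $\sigma=\sigma_n$ and $r=k/\sigma=1/(100V)$. By (P.3),

$$\sum_{j\ge1}|\mathrm{He}_j(v)|\frac{r^j}{j!}\le\frac1{50}\qquad\text{for }|v|\le V. \tag{P.7}$$

Since $|\widehat\psi_j|\le8k^j$, we have $|\widehat L|\le1/4$. This proves the claim made after (6).

*Known error law.* Let $\psi_j$ and $L$ be the functions obtained with $\widehat c=c_F$. For $|\theta|\le1$, (P.1) gives

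$$E\psi_j(\theta+u_1)=\operatorname{Re}\Big\{(-\mathrm i)^j\int e^{\mathrm i\omega\theta}d\Gamma_j(\omega)\Big\}.$$

Replacing $e^{\mathrm i\omega\theta}$ by its Taylor polynomial of degree $k$ in $\omega$, we get

$$|E\psi_j(\theta+u_1)-\theta^j|\le\frac{k^j}{(k+1)!}.$$

Put

$$\ell(v)=\frac{g(v-\theta/\sigma)}{g(v)}-1=\sum_{j\ge1}\frac{\mathrm{He}_j(v)\theta^j}{j!\,\sigma^j}.$$

For $|v|\le V$, (P.7) gives

$$|EL(v,\theta+u_1)-\ell(v)|\le\frac1{50}\left\{\frac1{(k+1)!}+\frac1{k^{k+1}}\right\}\le n^{-2}.$$

The Gaussian tail bound gives $\int_{|v|>V}|\ell|g\le2n^{-2}$. Hence $\int|EL-\ell|g\le3n^{-2}$. Since $\int\ell g=0$, the expectation of the centring term in (6) is also at most $3n^{-2}$ in absolute value.

So the law of $z_i$ is within $3n^{-2}$ of $N(\varphi_i,\sigma^2)$ in total variation. The $z_i$ are independent in this case, and the total error is at most $3/n$.

*Estimated error law.* By (P.2),

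$$\sup_x|\widehat\psi_j(x)-\psi_j(x)|\le\beta_j:=64\int|\widehat c-c_F|\,d|\Gamma_j| .$$

By **N.2** and Minkowski's inequality, $E\beta_j^2\le(64k^j\eta)^2$.

Condition on the data and on $\widehat c$, and compare the densities (6) built from $\widehat L$ and from $L$. The latter is at least $g/2$. Centring and truncation do not increase the norm in $L^2(g)$. By the orthogonality of the Hermite polynomials, the $\chi^2$ divergence of the two densities is at most

$$2\sum_{j=1}^k\frac{\beta_j^2}{j!\,\sigma^{2j}} .$$

Summing over the coordinates and averaging over the conditioning, we see that the Kullback–Leibler divergence between the two laws of $z$ is at most

$$2n(64\eta)^2(e^{r^2}-1)\le n(128\eta r)^2 .$$

By Pinsker's inequality, their total variation distance is at most $\eta\sqrt n/V\le\eta\sqrt{n/\log n}$. □

**Proof of Theorem 4.4.** For large $n$, apply Lemma P.3 with $M=1$ and $N=n$. Then $\tau\asymp\log n/\log\log n$ and $J\to\infty$. Let $F_n$ have density $f_\tau$, and define

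$$\lambda=(\kappa+1)\delta_0-\mu .$$

This is a signed measure on $[-1,1]$ with

$$\lambda*f_\tau\ge0,\qquad\|\lambda\|\le(\kappa+2)n^{1/10}. \tag{P.8}$$

We first show that its Gaussian convolution is appreciably negative on some set. Put

$$b=1+\log(\kappa+3),\qquad r=b\sqrt{20/\log n},\qquad\sigma=\tau/r\asymp\frac{(\log n)^{3/2}}{\log\log n}.$$

It suffices to treat this value of $\sigma$. Indeed, a simulation at a smaller level can be turned into one at level $\sigma$ by adding independent Gaussian noise.

Let $g_\sigma$ now denote the density of $N(0,\sigma^2)$. For $b/r\le v\le2b/r$ and $r\le1$, Lemma P.3 and (P.3) give

$$\left|\frac{\mu*g_\sigma(\sigma v)}{g_\sigma(\sigma v)}-e^{rv-r^2/2}\right|\le2\sum_{j>J}|\mathrm{He}_j(v)|\frac{(2r)^j}{j!}\le2^{-J}e^{8b+8}.$$

The right side is at most one for large $n$, while $e^{rv-r^2/2}\ge\kappa+3$. Thus $\lambda*g_\sigma\le-g_\sigma$ on $I=[\sigma b/r,\,2\sigma b/r]$. For large $n$ this implies

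$$\int_I\lambda*g_\sigma\le-\frac br\,g(2b/r)\le-e^{-2b^2/r^2}=-n^{-1/10}. \tag{P.9}$$

Draw the $\varphi_i$ independently from $\pi=|\lambda|/\|\lambda\|$. Let $h=d\lambda/d\pi$, so that $|h|=\|\lambda\|$, and consider

$$U=\frac1n\sum_ih(\varphi_i)\mathbf 1_{\{z_i\in I\}} .$$

Suppose first that $z$ has conditional law $N(\boldsymbol\varphi,\sigma^2I_n)$ given $\boldsymbol\varphi$. Then $EU\le-n^{-1/10}$ by (P.9), and $\operatorname{Var}U\le\|\lambda\|^2/n=O(n^{-4/5})$.

Suppose instead that $z$ is any randomized function of $y$. Given $(y,z)$, the $\varphi_i$ are independent, and (P.8) gives

$$E\{h(\varphi_i)\mid y,z\}=\frac{\lambda*f_\tau(y_i)}{\pi*f_\tau(y_i)}\ge0 .$$

So $U$ has a nonnegative conditional mean and a conditional variance $O(n^{-4/5})$.

By Chebyshev's inequality, the event $\{U<-n^{-1/10}/2\}$ has probability $1-O(n^{-3/5})$ in the first case and $O(n^{-3/5})$ in the second, uniformly over the choice of $z$. The two joint laws of $(\boldsymbol\varphi,z)$ have the same first marginal. Their total variation distance is therefore the prior average of the conditional distances, and the supremum of these tends to one. □
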